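\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Proof of Entropy Minimization at All Lengths for Binary Deletion Channels with Persistent Symmetric Markov Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string of known length $n$ is drawn from the stationary symmetric binary Markov chain that switches symbol with probability $p$, and is sent through a deletion channel. We ask which outputs of length $m$ leave the least Shannon entropy in the posterior distribution of the input. For the uniform input, $p=1/2$, Atashpendar, Mestel, Roscoe and Ryan showed that the constant strings do so when $m$ is fixed and $n$ is large enough. We prove that the constant strings are the only minimizers for every persistent source, meaning $0<p\le1/2$, and for all lengths $n>m$. The proof combines a renewal description of subsequence embeddings with zero-freeness and log-concavity properties of their expected number. A restriction on $p$ is necessary, and for fixed $m\ge2$ and $n\to\infty$ we find the exact threshold $p_m=1/(1+e^{-m/(2m-1)})$: the minimizers are the constant strings for $p<p_m$ and the alternating strings for $p>p_m$.
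\end{abstract}

\section{Introduction}

An observer who learns some bits of a secret string in the right order, but not their positions, gains an amount of information that depends on the bits seen. Atashpendar, Roscoe and Ryan \cite{ARR} met this situation in quantum key distribution and asked which observations reveal the most.

In formal terms, a random binary string $Y$ of length $n$ passes through a deletion channel, and a string $x$ of length $m$ is received. The posterior probability of an input $y$ is proportional to its prior probability times $\omega_x(y)$, the number of embeddings of $x$ in $y$ as a subsequence. We write $H_n(x)$ for the entropy of this posterior. For a uniform prior, it was conjectured in \cite{ARR} that the constant strings minimize $H_n$. This was proved for $n-m\le2$ in \cite{clustering}, and for fixed $m$ and sufficiently large $n$ by Atashpendar, Mestel, Roscoe and Ryan \cite{AMRR}.

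Here we remove the restriction on the lengths and allow the source to have memory. Our priors are the symmetric binary Markov chains, which are standard inputs in the study of deletion channel capacity. Memory changes the problem in two ways. Outputs of a given length are no longer equally likely, and the posterior entropy is no longer determined by the distribution of $\omega_x(Y)$. The answer can change too: if the source switches symbol often enough and $n$ is large, the minimizers are the alternating strings, which were the conjectured \emph{maximizers} for the uniform prior.

\subsection{Results}

Let $p$ be the probability that two consecutive input symbols differ. Our main result, Theorem~\ref{thm:main}, states that for $0<p\le1/2$, all $n>m\ge1$ and all $x\in\{0,1\}^m$,
\[
H_n(x)\ge H_n([0]^m),
\]
with equality only for the two constant strings. More precisely, we give an explicit lower bound on $H_n(x)$ that depends on $x$ only through its number of runs. The bound is exact for one run, and it increases strictly with each further run when $p<1/2$. The endpoint $p=1/2$ is the minimization conjecture of \cite{ARR} and needs only the first step of the argument. Most of the work concerns $p<1/2$.

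For $p>1/2$ our result is asymptotic. Theorem~\ref{thm:threshold} shows that, for fixed $m\ge2$ and $p\in(0,1)$ and all sufficiently large $n$, the minimizers are the constant strings if $p<p_m$ and the alternating strings if $p>p_m$, where
\begin{equation}\label{eq:pm}
p_m=\frac{1}{1+e^{-m/(2m-1)}}.
\end{equation}
These thresholds decrease to $1/(1+e^{-1/2})\approx0.622$. Each of the two theorems contains the main theorem of \cite{AMRR}.

\subsection{Structure}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} sets up the model and splits the entropy into two terms. In Section~\ref{sec:finite} we control each term and deduce the main theorem. Section~\ref{sec:limit} locates the asymptotic threshold, and Section~\ref{sec:conclusion} lists the questions left open.

\section{Related Work}\label{sec:related}

The closest result is that of \cite{AMRR}. Its proof estimates the entropy from the moments of the embedding count, using the hidden word statistics of Flajolet, Szpankowski and Vall\'ee \cite{FSV}, and then maximizes an autocorrelation coefficient. Section~\ref{sec:limit} follows the same plan. The finite-length argument of Section~\ref{sec:finite} uses a different method.

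For one or two deletions, the embedding counts can be listed in terms of runs. This gives the minimizers \cite{clustering} and also the maximizers, found by Singhvi, Sabary, Bar-Lev and Yaakobi \cite{SSBY} for one deletion and by Ma and Zhang \cite{MZ} for two. All these results assume a uniform input. The minimization under a general prior is part of Problem~1 in \cite{SSBY}.

Markov inputs were used for capacity lower bounds by Diggavi and Grossglauser \cite{DG}, whose analysis treats the leftmost embedding of a string as a sum of waiting times. We use such a description for all embeddings at once, and combine it with the convex bound of Meilijson and N\'adas \cite{MN} for sums with given marginals.

In pattern statistics, Bourdon and Vall\'ee \cite{BV} obtained the asymptotic mean and variance of hidden pattern counts for sources with memory. Janson and Szpankowski \cite{JS} studied long patterns in memoryless texts by expanding the count into terms of increasing degree. We use such an expansion in Section~\ref{sec:limit} to derive the constants we need.

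\section{Framework}\label{sec:framework}

We begin with the model and the classical tools, and then reduce the entropy to two quantities that can be studied separately.

\subsection{Subsequence Embeddings and Entropy}

\paragraph{Notation} Logarithms are natural, and $\phi(s)=s\log s$ with $\phi(0)=0$. We write $[0]^m$ and $[1]^m$ for the constant strings, $[[\cdot]]$ for an indicator, and $[t^k]f$ for the coefficient of $t^k$ in $f$. For a binary string $y$, let $F(y)$ be the number of indices $i$ with $y_i\ne y_{i+1}$, so that $y$ has $F(y)+1$ runs. For the output $x$ we put $\epsilon_r=(-1)^{x_r}$.

\paragraph{Probabilistic Model} For $0<p<1$, the input $Y\in\{0,1\}^n$ has distribution
\[
P(y)=\tfrac12\,p^{F(y)}(1-p)^{n-1-F(y)}
\]
and entropy $H(Y)$. We use the parameters
\[
\theta=1-2p,\qquad \lambda=\frac{p}{1-p}=\frac{1-\theta}{1+\theta},\qquad q=1-\lambda=\frac{2\theta}{1+\theta},\qquad \gamma=-\log\lambda,
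\]
and the differential operator
\[
D=\lambda\frac{d}{d\lambda}=p(1-p)\frac{d}{dp}=-\frac{1-\theta^2}{2}\frac{d}{d\theta}.
\]
If $p<1/2$, then $\theta,\lambda,q\in(0,1)$ and $\gamma>0$.

\paragraph{Masks and Embeddings} A mask is a set $I=\{i_1<\dots<i_m\}\subseteq\{1,\dots,n\}$. It is an embedding of $x$ in $y$ if $y_{i_r}=x_r$ for every $r$. There are $\omega_x(y)$ embeddings, and we set $\Omega_n=\omega_x(Y)$.

\paragraph{Entropy} The channel may delete symbols independently with a fixed probability in $(0,1)$, or delete a uniformly chosen set of $n-m$ symbols. In both cases the posterior and its entropy are
\[
P_x(y)=\frac{P(y)\,\omega_x(y)}{\E\Omega_n},\qquad H_n(x)=-\sum_y\phi(P_x(y)).
\]

\subsection{Building Blocks}

\paragraph{Log-Concavity} A positive sequence $Q_0,Q_1,\dots$ is log-concave if $Q_{k+1}/Q_k$ is nonincreasing. With $Q_i=0$ for $i<0$, each ratio $Q_{k-l}/Q_k$ with $l\ge0$ is then nondecreasing in $k$. The convolution of two positive log-concave sequences is log-concave \cite{Hoggar}.

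\paragraph{The Schwarz--Pick Lemma} A holomorphic map $\zeta$ of the open right half-plane into itself satisfies $|\zeta'(\lambda)|\le\operatorname{Re}\zeta(\lambda)/\operatorname{Re}\lambda$.

\paragraph{The Mean Number of Embeddings} For $0\le w\le m-1$, define
\[
a=\frac1{1-t},\qquad b=\frac{\theta}{1-\theta t},\qquad f_w=a^2(a+b)^{m-1-w}(a-b)^w,\qquad z_w(k)=[t^k]f_w.
\]
Two input symbols at distance $l$ agree with probability $(1+\theta^l)/2$. Hence, if $F(x)=w$,
\begin{equation}\label{eq:mean}
2^m\,\E\Omega_n=\sum_I\prod_{r=1}^{m-1}\bigl(1+\epsilon_r\epsilon_{r+1}\theta^{\,i_{r+1}-i_r}\bigr)=z_w(n-m).
\end{equation}
For the second equality, let $t$ mark the positions outside $I$. Each end of the string contributes $a$, and the gap between $i_r$ and $i_{r+1}$ contributes $a+\epsilon_r\epsilon_{r+1}b$.

\begin{lemma}\label{lem:split}
Let $0<p<1$ and $F(x)=w$. Then
\[
H_n(x)=H(Y)-m\log2+S_w-T(x),
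\]
where
\[
S_w=\log z_w(n-m)+\gamma D\log z_w(n-m),\qquad T(x)=\frac{\E\phi(\Omega_n)}{\E\Omega_n}.
\]
\end{lemma}
\begin{proof}
We have $-\log P(y)=H(Y)+\gamma(F(y)-(n-1)p)$ and $DP(y)=(F(y)-(n-1)p)P(y)$. The mean of $-\log P$ under $P_x$ is therefore $H(Y)+\gamma D\log\E\Omega_n$. Now average $-\log P_x=-\log P+\log\E\Omega_n-\log\omega_x$ under $P_x$ and use \eqref{eq:mean}.
\end{proof}

Given the output, $T(x)$ is the conditional entropy of the mask given the input, and the remaining terms form the joint entropy of input and mask. We call these the \emph{mask entropy} and the \emph{joint entropy}.

\section{Estimating Entropy at All Lengths}\label{sec:finite}

Throughout this section $n>m$. We show that for $p\le1/2$ a constant output has both the largest mask entropy and the smallest joint entropy.

\subsection{Embeddings as Renewal Events}

For $0<s<1$, let $V_s$ be a random variable with
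\[
\PP(V_s=0)=1-s,\qquad \PP(V_s=l)=sp(1-p)^{l-1}\quad(l\ge1).
\]
Extend $Y$ to an infinite Markov chain. The wait for the next occurrence of a given symbol is distributed as $1+V_{1/2}$ at the start of the chain, as $1+V_p$ from that symbol, and as $1+V_{1-p}$ from the other symbol.

For $j\ge m$, let $\tau_{w,j}$ be $j$ plus a sum of $j$ independent variables: one copy of $V_{1/2}$, $w$ copies of $V_{1-p}$ and $j-1-w$ copies of $V_p$. For $m\le j\le n$, put
\[
G_w(j)=\PP(\tau_{w,j}\le n),\qquad c_j=\binom{j-1}{m-1},\qquad \eta_j=\frac{\phi\bigl(\binom jm\bigr)-\phi\bigl(\binom{j-1}m\bigr)}{c_j}.
\]
The numbers $G_w(j)$ are positive and nonincreasing in $j$. The numbers $\eta_j$ increase, since they are the slopes of successive chords of $\phi$. Define
\begin{equation}\label{eq:Tw}
T_w=\frac{\sum_{j=m}^n\eta_jc_jG_w(j)}{\sum_{j=m}^nc_jG_w(j)}.
\end{equation}

\begin{lemma}\label{lem:renewal}
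Let $0<p<1$ and $F(x)=w$. Then $T(x)\le T_w$, with equality if and only if $x$ is constant.
\end{lemma}
\begin{proof}
Given a vector $\mathbf j=(j_1,\dots,j_m)$ of positive integers, put $i_0=0$ and let $i_r$ be the position of the $j_r$-th occurrence of $x_r$ after position $i_{r-1}$. Almost surely this is a bijection from such vectors onto the embeddings of $x$ in the infinite string. Thus
\[
\Omega_n=\sum_{\mathbf j}[[\mathcal A_{\mathbf j}]],\qquad \mathcal A_{\mathbf j}=\{i_m\le n\}.
\]
Let $j=j_1+\dots+j_m$. By the strong Markov property, $i_m$ is a sum of $j$ independent waits. One of them begins at the start of the chain, $w$ lead from one symbol to the other, and the rest are returns to the same symbol. So $\PP(\mathcal A_{\mathbf j})=G_w(j)$ for $j\le n$, and the event is empty for $j>n$. There are $c_j$ vectors with sum $j$.

Following \cite{MN}, we replace these events by nested events of the same probabilities. Let $U$ be uniform on $[0,1]$ and let
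\[
\Omega^*=\sum_{j=m}^nc_j\,[[U\le G_w(j)]].
\]
Then $\E\Omega^*=\E\Omega_n$ is the denominator of \eqref{eq:Tw}. Since $c_m+\dots+c_j=\binom jm$, telescoping shows that $\E\phi(\Omega^*)$ is the numerator. For an integer $h\ge1$, write $\beta=\PP(\Omega_n>h)$. Then
\begin{align}
\E(\Omega_n-h)_+&=\sum_{\mathbf j}\PP(\mathcal A_{\mathbf j}\cap\{\Omega_n>h\})-h\beta
\le\sum_{j=m}^nc_j\min\{G_w(j),\beta\}-h\beta\notag\\
&=\E\bigl((\Omega^*-h)[[U\le\beta]]\bigr)\le\E(\Omega^*-h)_+.\label{eq:stoploss}
\end{align}
For integers $s\ge0$ we have $\phi(s)=\sum_{h\ge1}(\phi(h+1)-2\phi(h)+\phi(h-1))(s-h)_+$, and all the coefficients are positive. Hence $T(x)\le T_w$.

If $x$ is constant, the events $\mathcal A_{\mathbf j}$ are already nested, so equality holds. Suppose that $x$ is not constant. If every mask were an embedding of $x$ in some $y$, then for each $i<n$ we could take a mask containing $i$ but not $i+1$ and exchange these two positions. This would give $y_i=y_{i+1}$ for all $i$, making $x$ constant. So $\Omega_n<\binom nm$ always, whereas $\Omega^*=\binom nm$ with probability $G_w(n)>0$. Thus \eqref{eq:stoploss} is strict for $h=\binom nm-1$.
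\end{proof}

\subsection{Maximal Mask Entropy}

The next lemma is an instance of a known closure property of distributions with decreasing reversed hazard rate (see \cite{SS}). We include a direct proof.

\begin{lemma}\label{lem:cdf}
If $V$ is a finite sum of independent variables of the form $V_s$, then $\Gamma(i)=\PP(V\le i)$, $i\ge0$, is log-concave.
\end{lemma}
\begin{proof}
The claim holds for the empty sum. Suppose it holds for $\Gamma$, and put $\widehat\Gamma(i)=\sum_{l\ge1}p(1-p)^{l-1}\Gamma(i-l)$. Then $\rho_i=\widehat\Gamma(i)/\Gamma(i)$ lies in $[0,1]$ and is nondecreasing. Adding $V_s$ gives the distribution function $\Gamma_1=(1-s)\Gamma+s\widehat\Gamma$. Since $\widehat\Gamma(i+1)=p\Gamma(i)+(1-p)\widehat\Gamma(i)$,
\[
\frac{\Gamma_1(i+1)}{\Gamma_1(i)}-1=\frac{(1-s)\bigl(\Gamma(i+1)/\Gamma(i)-1\bigr)+sp(1-\rho_i)}{1-s+s\rho_i}.
\]
The numerator is nonnegative and nonincreasing in $i$, and the denominator is positive and nondecreasing.
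\end{proof}

\begin{lemma}\label{lem:T}
If $0<p\le1/2$ and $0\le w\le m-2$, then $T_{w+1}\le T_w$.
\end{lemma}
\begin{proof}
The probability generating functions of $V_p$ and $V_{1-p}$ are
\[
\frac{(1-p)(1-qt)}{1-(1-p)t}\qquad\text{and}\qquad\frac{p}{1-(1-p)t}.
\]
The second is $\lambda/(1-qt)$ times the first. With $\Gamma_j(i)=\PP(\tau_{w,j}\le i)$, it follows that
\begin{equation}\label{eq:Gratio}
\frac{G_{w+1}(j)}{G_w(j)}=\sum_{l\ge0}\lambda q^l\,\frac{\Gamma_j(n-l)}{\Gamma_j(n)}.
\end{equation}
By Lemma~\ref{lem:cdf}, the ratio
\[
\frac{\Gamma_{j+1}(i)}{\Gamma_j(i)}=\sum_{l\ge0}\PP(V_p=l)\frac{\Gamma_j(i-1-l)}{\Gamma_j(i)}
\]
is nondecreasing in $i\ge j$. Hence $\Gamma_{j+1}(n-l)/\Gamma_{j+1}(n)\le\Gamma_j(n-l)/\Gamma_j(n)$ for $m\le j<n$ and $l\ge0$, both sides being zero if $n-l<j$. As $q\ge0$, the ratio \eqref{eq:Gratio} is nonincreasing in $j$. Under weights proportional to $c_jG_w(j)$, its covariance with the increasing sequence $\eta_j$ is therefore at most zero. This is the inequality $T_{w+1}\le T_w$.
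\end{proof}

\subsection{Zeros and Log-Concavity of the Mean}

We turn to the joint entropy. In this subsection and the next, $0<p<1/2$ and $0\le w\le m-2$ are fixed, and the number of deletions $k\ge0$ varies. Put
\[
r_k=\frac{z_w(k+1)}{z_w(k)},\qquad \zeta_k=\frac{z_{w+1}(k)}{z_w(k)},\qquad u_k=\frac{1-\zeta_k}{q},\qquad \Delta_k=D\log\zeta_k.
\]
At $k=n-m$ we have
\begin{equation}\label{eq:Sdiff}
S_{w+1}-S_w=\log(1-qu_k)+\gamma\Delta_k.
\end{equation}
The first term is negative, so we need a lower bound on $\Delta_k$. We first prove the upper bound $\Delta_k\le1$. It implies a log-concavity property, from which the lower bound will follow.

\subsubsection{Recurrences}

The derivation $(1-t)\partial_t+\theta(1-\theta)\partial_\theta$ sends $a$ to $a$ and $b$ to $b$. It therefore multiplies any product $\prod_{i=0}^m(a+\xi_ib)$, with constants $\xi_i$, by $m+1$. The coefficients $z(k)$ of such a product thus satisfy
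\begin{equation}\label{eq:rec}
(k+1)z(k+1)=(k+m+1)z(k)-\theta(1-\theta)\,\partial_\theta z(k).
\end{equation}
Apply this to $z_w$ and $z_{w+1}$, and note that $-\theta(1-\theta)\partial_\theta=qD$. We obtain
\begin{equation}\label{eq:Dzeta}
q\Delta_k=(k+1)\,r_k\Bigl(\frac{\zeta_{k+1}}{\zeta_k}-1\Bigr).
\end{equation}
Next, $(1-qt)(a-b)=\lambda(a+b)$ gives $(1-qt)f_{w+1}=\lambda f_w$. Hence $\zeta_0=\lambda$ and $\zeta_{k+1}=\lambda+q\zeta_k/r_k$. Together with \eqref{eq:Dzeta}, this yields
\begin{equation}\label{eq:u}
r_k=\frac{1-qu_k}{1-u_{k+1}},\qquad \Delta_k=(k+1)\frac{u_k-u_{k+1}}{1-u_{k+1}}.
\end{equation}
Both $(1-t)f_w$ and $f_w-f_{w+1}$ have positive coefficients, so $r_k>1$ and $\zeta_k<1$. Thus $u_0=\Delta_0=1$, and $0<u_k<1$ for $k\ge1$.

Finally, let
\[
R=a^2(a+b)^{m-2-w}(a-b)^w,
\]
so that $f_w=(a+b)R$ and $f_{w+1}=(a-b)R$. Since $\partial_ta=a^2$ and $\partial_tb=b^2$,
\[
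\partial_t\frac{f_w}{a}=\frac{f_w}{a}\Bigl(a+(m-1-w)\frac{a^2+b^2}{a+b}+w(a+b)\Bigr).
\]
Expanding the right side and taking coefficients gives
\begin{equation}\label{eq:diff}
(k+1)(r_k-1)z_w(k)=[t^k]\,R\Bigl(ma+(2w+1)b+(m-1)\frac{b^2}{a}\Bigr).
\end{equation}

\subsubsection{Zeros}

The following argument is modelled on the usual proof of the Gauss--Lucas theorem.

\begin{lemma}\label{lem:upper}
For every $k\ge0$ we have $\Delta_k\le1$.
\end{lemma}
\begin{proof}
Let $\xi_0,\dots,\xi_m$ be complex numbers of modulus at most $1$. Then $z(k)=[t^k]\prod_{i=0}^m(a+\xi_ib)$ is a polynomial in $\theta$ of degree at most $d=k+m+1$. We claim that it has no complex zero with $|\theta|<1$.

This holds for $z(0)=\prod_i(1+\xi_i\theta)$. If it holds for $z(k)$, then $z(k)$ is a nonzero constant times $\prod_{i=1}^d(1+e_i\theta)$ with $|e_i|\le1$, where some $e_i$ may vanish. By \eqref{eq:rec},
\[
(k+1)\frac{z(k+1)}{z(k)}=\sum_{i=1}^d\frac{1+e_i\theta^2}{1+e_i\theta}.
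\]
For $0<|\theta|<1$, the M\"obius map $e\mapsto(1+e\theta^2)/(1+e\theta)$ has its pole and its zero outside the closed unit disc. It therefore maps that disc onto a disc not containing $0$. By convexity the sum is nonzero. It is also nonzero at $\theta=0$, which proves the claim.

Applied to $(a+\xi b)R$, the claim gives $(1+\xi)z_w(k)+(1-\xi)z_{w+1}(k)\ne0$ whenever $|\xi|\le1$ and $|\theta|<1$. Taking $\xi=1$ shows that $\zeta_k$ is holomorphic for $|\theta|<1$. For the other values of $\xi$, the numbers $-(1+\xi)/(1-\xi)$ cover the closed left half-plane, so $\operatorname{Re}\zeta_k>0$. As a function of $\lambda$, then, $\zeta_k$ maps the right half-plane into itself. It is real for real $\lambda$, and the Schwarz--Pick lemma gives $D\zeta_k\le\zeta_k$.
\end{proof}

\subsubsection{Log-Concavity}

For a series $Q=\sum_kQ_kt^k$ with positive coefficients, set
\[
v_k(Q)=\frac{[t^k](bQ/a)}{Q_k}=\theta-(1-\theta)\sum_{l\ge1}\theta^l\,\frac{Q_{k-l}}{Q_k}.
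\]
The second expression shows that
\begin{equation}\label{eq:v}
v_{k+1}(Q)\le v_k(Q)\quad\text{whenever }Q_0,\dots,Q_{k+1}\text{ is log-concave.}
\end{equation}
The coefficients $1+\theta^{k+1}$ of $a+b$ are log-convex, so the next lemma does not follow from closure under convolution.

\begin{lemma}\label{lem:lc}
For every $m\ge1$, the coefficients of $a^2(a+b)^{m-1}$ are log-concave.
\end{lemma}
\begin{proof}
For $m=1$ the coefficients are $k+1$. Let $m\ge2$ and take $w=0$, so that the series is $f_0$. The series on the right of \eqref{eq:diff} then equals $f_0+(m-1)(f_1+bf_0/a)$. With $v_k=v_k(f_0)>0$, this gives
\begin{equation}\label{eq:r}
(k+1)(r_k-1)=1+(m-1)(\zeta_k+v_k).
\end{equation}
Suppose inductively that $r_0\ge\dots\ge r_k$. Then $v_{k+1}\le v_k$ by \eqref{eq:v}. From \eqref{eq:Dzeta}, Lemma~\ref{lem:upper} and $q<1<r_k$, we get $\zeta_{k+1}\le\frac{k+2}{k+1}\zeta_k$. So the right side of \eqref{eq:r} grows by a factor of at most $\frac{k+2}{k+1}$ when $k$ is replaced by $k+1$. Hence $r_{k+1}\le r_k$.
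\end{proof}

\subsection{Minimal Joint Entropy}

For $0\le u\le1$, define
\[
g(u)=\frac{u(2-qu)}{2-qu^2}.
\]
This function is increasing, because $(2-qu^2)^2g'(u)=4-4qu+2qu^2>0$.

\begin{lemma}\label{lem:lower}
For every $k\ge0$ we have $\Delta_k\ge g(u_k)$.
\end{lemma}
\begin{proof}
The coefficients of $a$ and $b$ are geometric, and $a-b=\frac{1-\theta}{\theta}ab$. By Lemma~\ref{lem:lc} and closure under convolution, $aR$ and $bR$ have log-concave coefficients. Consider the positive numbers
\[
A_k=[t^k]aR,\qquad B_k=[t^k]bR,\qquad C_k=[t^k](b^2R/a).
\]
By \eqref{eq:v}, both $B_k/A_k=v_k(aR)$ and $C_k/B_k=v_k(bR)$ are nonincreasing, and hence so is $C_k/A_k$. Since $\zeta_k=(A_k-B_k)/(A_k+B_k)$, the sequence $u_k$ is nonincreasing. Moreover $(2-qu_k)z_w(k)=2A_k$, so \eqref{eq:diff} shows that
\[
\nu_k:=\frac{(k+1)(r_k-1)}{2-qu_k}=\frac{mA_k+(2w+1)B_k+(m-1)C_k}{2A_k}
\]
is nonincreasing.

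We now use induction on $k$, starting from $\Delta_0=1=g(u_0)$. Write $K=k+1$, $u=u_{k+1}$ and $\delta=q(1-u)\Delta_k\ge0$. Equation \eqref{eq:u}, at the indices $k$ and $k+1$, gives
\begin{align*}
2-qu_k&=2-qu-\delta/K,\\
(1-u)K(r_k-1)&=K\lambda u-\delta,\\
(1-u)(K+1)(r_{k+1}-1)&=(K+1)\lambda u-(1-qu)\Delta_{k+1}.
\end{align*}
Using $q+\lambda=1$, we can therefore write $\nu_{k+1}\le\nu_k$ as
\[
(K+1)\lambda u-(1-qu)\Delta_{k+1}\le\frac{2-qu}{2-qu_k}(K\lambda u-\delta)=K\lambda u-\frac{(2-u)\delta}{2-qu_k}.
\]
We have $2-qu_k\le2-qu$, and $\Delta_k\ge g(u_k)\ge g(u)$ by the induction hypothesis. Hence
\[
(1-qu)\Delta_{k+1}\ge\lambda u+\frac{q(1-u)(2-u)}{2-qu}\,g(u)
=\frac{u(2-3qu+q^2u^2)}{2-qu^2}=(1-qu)g(u),
\]
which completes the induction.
\end{proof}

\begin{lemma}\label{lem:S}
If $0<p<1/2$ and $0\le w\le m-2$, then $S_{w+1}>S_w$.
\end{lemma}
\begin{proof}
On $(0,1)$, the function $\ell(s)=-s^{-1}\log(1-s)=\sum_{j\ge0}s^j/(j+1)$ is convex and satisfies
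\[
(2-s)\ell'(s)-\ell(s)=\sum_{j\ge0}\frac{j}{j+2}s^j\ge0.
\]
Let $u=u_{n-m}\in(0,1)$ and $s=qu<q$. The tangent bound $\ell(q)\ge\ell(s)+q(1-u)\ell'(s)$ gives
\[
(2-s)\ell(q)\ge\bigl(2-s+q(1-u)\bigr)\ell(s)>(2-su)\ell(s).
\]
Since $\gamma=q\ell(q)$, equation \eqref{eq:Sdiff} and Lemma~\ref{lem:lower} yield
\[
S_{w+1}-S_w\ge s\Bigl(\frac{2-s}{2-su}\,\ell(q)-\ell(s)\Bigr)>0.\qedhere
\]
\end{proof}

\subsection{Minimal Entropy}

The two comparisons combine to give the main theorem. For $0\le w\le m-1$, put
\[
\Phi_w=H(Y)-m\log2+S_w-T_w.
\]

\begin{theorem}\label{thm:main}
Let the input be the stationary symmetric binary Markov chain with switching probability $0<p\le1/2$, and let $n>m\ge1$. Then every $x\in\{0,1\}^m$ satisfies
\[
H_n(x)\ge H_n([0]^m),
\]
with equality if and only if $x\in\{[0]^m,[1]^m\}$. More precisely, if $x$ has $w+1\ge2$ runs, then
\[
H_n(x)>\Phi_w\ge\Phi_{w-1}\ge\dots\ge\Phi_0=H_n([0]^m),
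\]
and all these inequalities are strict when $p<1/2$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:split} and~\ref{lem:renewal}, $H_n(x)\ge\Phi_{F(x)}$, with equality exactly for the constant strings. For $p<1/2$, Lemmas~\ref{lem:T} and~\ref{lem:S} give $\Phi_{w+1}>\Phi_w$. For $p=1/2$ we have $\theta=\gamma=0$ and $V_p$ has the law of $V_{1-p}$, so neither $S_w$ nor $T_w$ depends on $w$.
\end{proof}

When $p<1/2$, the theorem cannot be obtained by showing that the posterior of a constant string majorizes all the others. For $n=4$, the nonzero posterior probabilities of $\texttt{000}$ and $\texttt{001}$ are
\[
\frac{(4,\lambda,\lambda,\lambda^2,\lambda^2)}{4+2\lambda+2\lambda^2}\qquad\text{and}\qquad\frac{(3,2,\lambda,\lambda,\lambda^2)}{5+2\lambda+\lambda^2}.
\]
For every $\lambda<1$ the second vector has the smaller least entry, so the first does not majorize it.

\section{The Threshold in the Asymptotic Limit}\label{sec:limit}

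We now fix $m\ge2$ and any $p\in(0,1)$, and let $n\to\infty$. Implied constants may depend on $m$ and $p$.

\subsection{Autocorrelation and Runs}

The autocorrelation coefficient used in \cite{AMRR}, following \cite{FSV}, is
\[
\kappa^2(x)=\sum_{r,s=1}^m\mathcal M_{r,s}[[x_r=x_s]],\qquad \mathcal M_{r,s}=\binom{r+s-2}{r-1}\binom{2m-r-s}{m-r}.
\]
It is shown in \cite{AMRR} that the constant strings maximize it. We need a bound that accounts for the number of runs.

\begin{lemma}\label{lem:kappa}
If $F(x)=w$, then $\kappa^2(x)\le(2m-1-w)\binom{2m-2}{m-1}$, with equality if and only if $x$ is constant or alternating.
\end{lemma}
\begin{proof}
There are $\binom{2m-2}{m-1}$ lattice paths from $(1,1)$ to $(m,m)$ with steps $(1,0)$ and $(0,1)$. Each has $2m-1$ points, and $\mathcal M_{r,s}$ of them visit $(r,s)$. Call $(r,s)$ good if $x_r=x_s$ and bad otherwise. Then $\kappa^2(x)$ is the number of good points on a path, summed over all paths.

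Every path starts and ends at a good point and changes between good and bad exactly $2w$ times. It therefore has $w$ maximal stretches of bad points, which proves the bound. Equality holds exactly when no path has two consecutive bad points. This is the case for constant and alternating strings. Any other string has $x_r=x_{r+1}\ne x_s$ for some $r$ and $s$, and some path steps from $(r,s)$ to $(r+1,s)$.
\end{proof}

Define the polynomial
\[
\psi_x(t)=\sum_{r=1}^m\epsilon_r\binom{m-1}{r-1}t^{r-1}(1-t)^{m-r}.
\]
The beta integral and Lemma~\ref{lem:kappa} give
\begin{equation}\label{eq:psi}
\int_0^1\psi_x^2\,dt=\frac{\sum_{r,s}\mathcal M_{r,s}\epsilon_r\epsilon_s}{(2m-1)\binom{2m-2}{m-1}}
=\frac{2\kappa^2(x)}{(2m-1)\binom{2m-2}{m-1}}-1\le1-\frac{2w}{2m-1},
\end{equation}
with the same cases of equality.

\subsection{Entropy from Moments}

\begin{lemma}\label{lem:expansion}
If $F(x)=w$, then
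\[
H(Y)-H_n(x)=\frac{m}{2\lambda n}\Lambda(x)+O(n^{-3/2}),\qquad \Lambda(x)=\gamma(m-1-2w)+m\int_0^1\psi_x^2\,dt.
\]
\end{lemma}
\begin{proof}
Let $W=2^m\Omega_n/\binom nm$ and $L=W/\E W$. Lemma~\ref{lem:split} can be written as
\begin{equation}\label{eq:leak}
H(Y)-H_n(x)=\E\phi(L)-\gamma D\log\E W.
\end{equation}
For a uniformly random mask, a given gap $i_{r+1}-i_r$ equals $l$ with probability $m/n+O(l/n^2)$, uniformly in $l\ge1$. Any $d\ge2$ given gaps take prescribed values with probability $O(n^{-d})$. Expanding the product in \eqref{eq:mean} and using $\sum_r\epsilon_r\epsilon_{r+1}=m-1-2w$, we find
\[
\E W=1+\frac{m(m-1-2w)}{n}\,\frac{\theta}{1-\theta}+O(n^{-2}).
\]
This estimate holds locally uniformly for complex $|\theta|<1$, so it may be differentiated. Thus
\begin{equation}\label{eq:first}
D\log\E W=-\frac{m(m-1-2w)}{2\lambda n}+O(n^{-2}).
\end{equation}

Now put $\sigma_i=(-1)^{Y_i}$ and expand
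\[
W=\binom nm^{-1}\sum_I\prod_{r=1}^m(1+\epsilon_r\sigma_{i_r})=1+W_1+\dots+W_m,
\]
where $W_d$ is homogeneous of degree $d$ in the $\sigma_i$. Each coefficient of $W_d$ is $O(n^{-d})$, since its modulus is at most the probability that a random mask contains $d$ given positions. For $l_1\le\dots\le l_{2h}$,
\[
\E(\sigma_{l_1}\cdots\sigma_{l_{2h}})=\theta^{(l_2-l_1)+(l_4-l_3)+\dots+(l_{2h}-l_{2h-1})}.
\]
The absolute values of these moments sum to $O(n^h)$ over all $2h$-tuples. Taking $h=2d$ gives $(\E W_d^4)^{1/4}=O(n^{-d/2})$.

The coefficient of $\sigma_i$ in $W_1$ is
\[
\binom nm^{-1}\sum_{r=1}^m\epsilon_r\binom{i-1}{r-1}\binom{n-i}{m-r}=\frac mn\psi_x(i/n)+O(n^{-2}).
\]
Since $\psi_x$ is Lipschitz on $[0,1]$ and $\sum_{l\in\mathbb Z}\theta^{|l|}=1/\lambda$, we get $\E W_1^2=\frac{m^2}{\lambda n}\int_0^1\psi_x^2\,dt+O(n^{-2})$. The bounds on the $W_d$ also give $\E(L-1)^2=\E W_1^2+O(n^{-3/2})$ and $\E|L-1|^3=O(n^{-3/2})$. Finally,
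\[
\phi(s)=(s-1)+\tfrac12(s-1)^2+O(|s-1|^3)
\]
uniformly for $s\ge0$. Hence $\E\phi(L)=\frac{m^2}{2\lambda n}\int_0^1\psi_x^2\,dt+O(n^{-3/2})$. Substituting this and \eqref{eq:first} into \eqref{eq:leak} proves the lemma.
\end{proof}

\subsection{The Change of Minimizer}

\begin{theorem}\label{thm:threshold}
Let $m\ge2$, let the input be the stationary symmetric binary Markov chain with switching probability $p\in(0,1)$, and let $p_m$ be as in \eqref{eq:pm}. There is an $N=N(m,p)$ such that, for all $n>N$, the minimizers of $H_n$ on $\{0,1\}^m$ are
\begin{itemize}
\item exactly the two constant strings, if $p<p_m$;
\item exactly the two alternating strings, if $p>p_m$;
\item among these four strings, if $p=p_m$.
\end{itemize}
\end{theorem}
\begin{proof}
There are finitely many outputs, so by Lemma~\ref{lem:expansion} every minimizer of $H_n$ maximizes $\Lambda$ once $n$ is large. By \eqref{eq:psi},
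\[
\Lambda(x)\le\gamma(m-1)+m-2F(x)\Bigl(\gamma+\frac{m}{2m-1}\Bigr),
\]
with equality exactly for the constant and alternating strings. The last bracket has the sign of $p_m-p$. So $\Lambda$ is maximized exactly when $F(x)=0$ if $p<p_m$, exactly when $F(x)=m-1$ if $p>p_m$, and exactly in these two cases if $p=p_m$. Complementary strings have equal entropy, which completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For a symmetric binary Markov input with $p\le1/2$, the constant outputs uniquely minimize the posterior entropy for any positive number of deletions. For $p>1/2$ we have identified the minimizers only for fixed $m$ and large $n$, and at $p=p_m$ we have not decided between the two candidate pairs.

Let $p^*$ be the largest number such that the constant strings are minimizers at all lengths for every $p<p^*$. Our two theorems give
\[
\frac12\le p^*\le\frac1{1+e^{-1/2}},
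\]
and the exact value is open. It also remains to treat asymmetric chains and Markov inputs on larger alphabets. In those settings the mean involves factors $a+\xi b$ with $\xi>1$, to which the proof of Lemma~\ref{lem:upper} does not apply.

\end{document}
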